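# Collective Classification with Corrupted Links: A Clipped DeGroot Rule Is Near-Optimal on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study test-time binary classification by $K$ independently trained agents when an adversary controls some of their communication links. The network is known, connected and undirected. The agents' scores are bounded, conditionally independent given the label, and have known margins. We assign to every set of agents a minimum-cut *price* and prove two complementary results. First, under one clipped DeGroot rule with scalar messages, with probability at least $1-\eta$, any $b\ge1$ corrupted links mislead only a set of price at most $5b$ after polynomially many rounds. Second, for worst-case scores, every set can be attacked using $O(\log^4K\sqrt{\log(K/\eta)})$ times its price in links, whatever protocol the agents run, provided they share no secrets in advance. Each member of the set then errs with probability at least $(\eta/K)^{O(1)}$, and with probability at least $1/3$ if the margins shrink by a factor $O(\sqrt{\log(K/\eta)})$. In this sense one rule is near-optimal for all sets of agents and all budgets at once, including budgets far above the connectivity of the network. The results transfer to malicious agents with a further loss equal to the maximum degree.

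## 1 Introduction

Hu, Kayaalp and Sayed [1] consider agents that train their classifiers separately and cooperate only at test time. Each agent scores one private sample, and the scores are combined by DeGroot averaging [3]. Conditional independence then turns many weak classifiers into an accurate collective one. The guarantee requires honest messages, since a single stubborn agent determines the limit of the averaging. The design of rules that withstand malicious agents is left as future work in [1], and the extended version [2] also assumes reliable messages.

Two features make this problem difficult. An agent with one sample and margin $\delta$ needs about $\delta^{-2}$ scores before it can decide reliably, and these scores reach it through links that may lie. Moreover, on a sparse network a few links suffice to surround an agent, so no rule can protect everyone. The relevant question is therefore *which sets of agents* an adversary with a given budget can mislead, and whether one rule can defend all of them.

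### 1.1 Main contributions

We consider a known connected undirected network and bounded, conditionally independent scores with known margins. The margins may differ across agents. We answer three questions.

- *What can a simple rule guarantee?* We clip the differences in the DeGroot recursion and weight each score using the topology and the margins. These weights define the price of a set of agents. Theorem 1 shows that, with high probability and after polynomially many rounds, the price of the misled set is at most a constant times the number of corrupted links. The rule does not need to know that number.
- *Can another protocol do much better?* Theorem 2 attacks any set at a polylogarithmic multiple of its price. For worst-case scores it applies to every protocol without shared secrets, even with unlimited communication and computation. Corollary 1 gives the resulting optimality statements. Besides the factor in the budget, they lose either a power in a polynomially small error probability or a square-root-logarithmic factor in the margins.
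- *How much does topology matter?* On large grids with a small common margin $\delta$, Theorem 3 removes the factors that depend on $K$. Up to powers of $\log(1/\delta)$, misleading a constant fraction of the agents takes a fraction $\delta^2$ of the links on a line, and a fraction $\delta$ in every fixed higher dimension.

### 1.2 Related literature

Bounding the influence of each link is an established defense. Ben-Ameur, Bianchi and Jakubowicz [4] use total variation regularization. They derive a cut condition for consensus and determine the effect of stubborn agents that are adjacent to all regular agents. Peng, Li and Ling [5] apply total variation to Byzantine optimization, and He, Karimireddy and Jaggi [6] clip differences in gossip. Our recursion belongs to this family. The contribution here is the choice of weights and the comparison with all protocols on each individual graph.

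The closest optimality result we know is due to Gaucher, Dieuleveut and Hendrikx [7], for robust averaging. They require the weight of each agent's Byzantine neighbors to be at most a fraction of the algebraic connectivity. This condition is tight for the worst graph in a class, and their Remark 3.6 notes that particular graphs may tolerate more. On a large unweighted grid the condition excludes even one malicious agent. Theorem 3 allows a positive fraction of them, at the cost of some misled agents.

Byzantine social learning [8, 9] uses streams of observations and connectivity conditions under which all honest agents learn. Amir et al. [10] give a variant of DeGroot dynamics that withstands stubborn agents. The idea of giving up a few honest agents comes from almost-everywhere agreement [11, 12], which is studied mainly on designed networks and expanders. We treat arbitrary graphs, where sampling noise and corruption have to be analyzed together.

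The proofs borrow hierarchical and well-linked decompositions [13, 14], cut improvement [15], the standard contamination argument of robust statistics (see [16]), and the simulation of part of a network by an adversary [17]. The grid analysis compares fluctuations with boundaries, as in the Imry–Ma argument [18].

**Notation:** For disjoint sets of agents, $e(A,B)$ is the number of links between them. The set of links leaving $A$ is $\partial A$. We write $\operatorname{clip}(x)=\max\{-1,\min\{x,1\}\}$.

## 2 Problem formulation

The agents $\mathcal K=\{1,\dots,K\}$ form a connected undirected graph with maximum degree $\Delta$. The neighbors of agent $k$, excluding $k$, form the set $\mathcal N_k$. The label $\gamma^*$ is uniform on $\{+1,-1\}$. Given the label, the testing samples $h_k^*\sim p_k(\cdot|\gamma^*)$ are independent.

We condition on the outcome of training. Agent $k$ computes a score $c_k=c_k(h_k^*)\in[-1,1]$ and has a known *margin* $\delta_k\in[0,1/2]$. If $\delta_k>0$, we require

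$$\mathbb E[\gamma^*c_k\mid\gamma^*]\ge\delta_k .\tag{1}$$

This is the single-agent form of the margin condition in [1]. An agent without such a guarantee takes $\delta_k=0$. The basic example is that of *binary samples with margins $\delta_k$*, where $c_k=h_k^*\in\{\pm1\}$ has conditional mean $\gamma^*\delta_k$.

In a *protocol*, the agents exchange messages with their neighbors in synchronous rounds, and each outputs a label. A protocol may use the graph, the distributions, the raw samples and independent private randomness. It has no limit on rounds or message length. The agents share no secrets in advance.

An *attack on $b$ links* replaces the messages on at most $b$ links by arbitrary ones, in both directions and in all rounds. The adversary knows the label and the samples, and may choose the links adaptively. A malicious agent can be simulated by corrupting its links, and a corrupted link can be simulated by a malicious endpoint. Our results therefore transfer to malicious agents with a factor $\Delta$, if malicious agents are counted as misled in the lower bounds.

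The *clipped DeGroot rule* starts from $\lambda_{k,0}=0$ and iterates

$$\lambda_{k,t}=\lambda_{k,t-1}+\frac1\Delta\Big[w_kc_k+\sum_{\ell\in\mathcal N_k}\operatorname{clip}\big(\widehat\lambda_{\ell k,t-1}-\lambda_{k,t-1}\big)\Big].\tag{2}$$

Here $w_k\ge0$ is a fixed weight, and $\widehat\lambda_{\ell k,t-1}$ is the value received from $\ell$. It equals $\lambda_{\ell,t-1}$ on an uncorrupted link. Agent $k$ predicts $\operatorname{sgn}(\lambda_{k,t})$. Without clipping or corruption, the increments $\lambda_{k,t}-\lambda_{k,t-1}$ follow the DeGroot recursion with weight $1/\Delta$ on each link. The agents *misled from round $t$ on* are

$$\mathcal M_t\triangleq\{k:\gamma^*\lambda_{k,i}\le0\text{ for some }i\ge t\}.$$

## 3 Main results

Fix a failure probability $\eta\in(0,1)$ and set

$$n=\lceil\log_2K\rceil,\qquad z=\sqrt{2\ln(20n^2K/\eta)},\qquad \Lambda=4z^2,\qquad L=18000\,zn^4.\tag{3}$$

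The constants are not optimized. Throughout this section, the weights are those constructed in Appendix A.1 from the graph, the margins and $\eta$. The assumptions are listed in Appendix A.2.

### 3.1 Price of misleading a set of agents

Define

$$m(U)\triangleq\sum_{k\in U}w_k\delta_k,\qquad \operatorname{price}(S)\triangleq\min_{U\supseteq S}\big\{|\partial U|+m(U)\big\}.\tag{4}$$

The two terms correspond to cutting off a region around $S$ and erasing the evidence inside it. The price is monotone in $S$. Given the weights, it is computed by one minimum cut.

The weights ensure that no set of agents holds more noise than its signal and its boundary can absorb.

**Lemma 1 (Cut inequality).** *Under Assumptions 1 and 2, with probability at least $1-\eta$,*

$$\sum_{k\in S}\gamma^*w_kc_k\ \ge\ \tfrac12m(S)-\tfrac12|\partial S|\qquad\text{for all }S\subseteq\mathcal K.\tag{5}$$

**Theorem 1 (Finite-time guarantee).** *Suppose that Assumptions 1 and 2 hold and that the agents follow (2). With probability at least $1-\eta$, simultaneously for all $b\ge0$, all attacks on $b$ links and all $t\ge1$,*

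$$\operatorname{price}(\mathcal M_t)\le4b+\frac{2\Delta K^2}{t}.\tag{6}$$

The bound covers all rounds after $t$, so a persistent adversary cannot gradually take over the network.

### 3.2 Limits of arbitrary protocols

A lower bound needs a limit on the information in the samples. Assumption 3, with parameter $\theta\in(0,1]$, provides one in terms of Hellinger affinity. It holds for binary samples with margins $\theta\delta_k$.

**Theorem 2 (Every set can be attacked near its price).** *Suppose that Assumptions 1 and 3 hold. For every $S\subseteq\mathcal K$ and every protocol, there is a randomized attack on at most $L\cdot\operatorname{price}(S)$ links under which each agent in $S$ errs with probability at least*

$$\eta_0\triangleq\frac1{40}\Big(\frac{\eta}{20n^2K}\Big)^{16}.\tag{7}$$

*If $\theta\le\theta_0\triangleq1/(6\sqrt{\Lambda+1})$, each agent in $S$ errs with probability at least $1/3$. The attacked links are chosen independently of the label and the samples.*

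The following balance explains why the two theorems meet. Consider a group of agents with $I=\sum\delta_k^2\ll1$ that lies behind $x$ links. With weights $s\delta_k$, it contributes signal $sI$ and noise of order $s\sqrt I$. If $x\gtrsim s\sqrt I$, the links can carry this noise away. Otherwise the adversary can erase the group's evidence by impersonating it with probability about $\sqrt I$. The expected cost is $x\sqrt I\lesssim sI$, which is the signal the group would have contributed. The construction of the weights applies this alternative at every scale of $s$ and $I$.

### 3.3 Near-optimality of the clipped rule

The two theorems give a comparison that does not refer to prices.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $b\ge1$ and $t\ge2\Delta K^2$.*

- *(Individual agents, same margins.) Suppose some protocol gives agent $k$ an error probability below $\eta_0$ against every attack on $5Lb$ links, for binary samples with margins $(\delta_\ell)$. Then rule (2) gives agent $k$ an error probability of at most $\eta$ at round $t$, against every attack on $b$ links.*
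- *(Number of errors, reduced margins.) Suppose some protocol keeps the expected number of wrong agents at most $M$ against every attack on $5Lb$ links, for binary samples with margins $(\theta_0\delta_\ell)$. Then under rule (2), with probability at least $1-\eta$, every attack on $b$ links has $|\mathcal M_t|\le3M$.*

The competing protocol may be tailored to the agent and to the budget, whereas the weights in (2) depend on neither. For $\eta=1/K$, the factor $L$ is $O(\log^{9/2}K)$.

## 4 Application to grid networks

On grids a common weight suffices, and the upper and lower bounds use the same margin.

**Theorem 3 (Grids).** *Fix $d\ge1$, $\delta\in(0,1/20]$ and $\rho\in(0,1]$. Consider the grid $\{1,\dots,N\}^d$, where $N$ is a sufficiently large power of two, and let $\delta_k=\delta$ for all $k$. Put $\kappa=\delta^2$ if $d=1$ and $\kappa=\delta$ if $d\ge2$. There are constants $C,c>0$, depending only on $d$, with the following properties.*

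- *Under Assumption 2, rule (2) with a common weight that depends only on $d$ and $\delta$ satisfies, for $t\ge2\Delta K^2$,*
$$\mathbb E\Big[\max_{\text{attacks on }\rho K\text{ links}}\frac{|\mathcal M_t|}{K}\Big]\le C\Big(\frac{\rho}{\kappa}\ln^{3/2}\frac1\delta+\delta\Big).\tag{8}$$
- *For binary samples with margin $\delta$, every protocol admits an attack on $\rho K$ links under which the expected fraction of wrong agents is at least $c\min\{1,\rho/\kappa\}$.*

Even a trusted fusion center learns nothing once an expected fraction $\delta$ of the binary samples is suitably forged. A planar grid therefore tolerates, up to a logarithmic factor, the same density of corruption as a trusted center. A line tolerates polynomially less.

## 5 Concluding remarks

For conditionally independent agents with known margins, a single cut function describes the cost of misleading any set of agents, up to the losses in Theorem 2. Scalar clipped averaging attains this cost on every connected undirected network.

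Three limitations remain. The weights are designed centrally before testing. On general graphs, the constant-error lower bound uses reduced margins. Finally, the transfer to malicious agents loses a factor $\Delta$, so the optimal number of malicious agents on high-degree networks is not determined here.

## A Technical appendices

### A.1 Definitions

Let

$$I(A)=\sum_{k\in A}\delta_k^2,\qquad \tau=\frac1{100n},\qquad D=3000zn^3,$$

so that $L=6nD$. Define the thresholds $\Lambda_0=\Lambda$ and $\Lambda_j=\tau^24^{-j}$ for $j\ge1$.

The construction maintains a shrinking set of *active* agents, starting from $T_{-2n-1}=\{k:\delta_k^2\ge1/K\}$. It runs through the *levels* $r=-2n,\dots,2n$, of which there are at most $5n$. At level $r$, put $\mu_r(A)=I(A\cap T_{r-1})$ and perform two steps.

**Splitting.** Start from the partition $\{\mathcal K\}$. For the *depths* $j=0,\dots,n-1$ in turn, refine the current partition until every block $Y$ satisfies

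$$e(A,Y\setminus A)\ge2^{r+j}\min\{\mu_r(A),\mu_r(Y\setminus A)\}\qquad\text{for all }A\subseteq Y.\tag{9}$$

A block that violates (9) is split as follows. Take a violating set $A_0$ with $\mu_r(A_0)\le\mu_r(Y)/2$. Choose $A\subseteq A_0$ to minimize

$$e(A,Y\setminus A)-2^{r+j}\mu_r(A),\tag{10}$$

and replace $Y$ by $A$ and $Y\setminus A$. The minimum is negative, so $1/K\le\mu_r(A)\le\mu_r(Y)/2$. Both parts are therefore nonempty and the process terminates. Call the resulting partition $\mathcal P_{r,j}$, and let $\mathcal P_{r,n}$ be the partition into singletons.

**Pruning.** For $j=n-1,\dots,0$ in turn, examine every block of $\mathcal P_{r,j}$. If the set $Z$ of its currently active agents has $I(Z)<\Lambda_j$, deactivate $Z$. Let $T_r$ be the set of agents that remain active.

**Weights.** After the last level, set

$$w_k=\frac{\delta_k}{D}\sum_{r:\,k\in T_r}2^r,\qquad\text{so that}\qquad m(U)=\frac1D\sum_r2^rI(U\cap T_r).\tag{11}$$

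Both sums run over the levels $-2n\le r\le2n$. The construction has three properties.

**(P1)** *If $Y\in\mathcal P_{r,j}$ meets $T_r$, where $0\le j\le n$, then $I(Y\cap T_r)\ge\Lambda_j$.* For $j<n$, the block passed its own test, and a later test at that level removes all or none of its active agents. For $j=n$, use $1/K\ge\Lambda_n$.

**(P2)** *No split occurs at level $-2n$.* The right side of (9) is then below one, and the graph is connected.

**(P3)** *The set $T_{2n}$ is empty.* If a block of $\mathcal P_{2n,0}$ contained two agents of $T_{2n-1}$, then (9) would give one of them degree at least $2^{2n}/K\ge K$. So each block contains at most one such agent and fails the test at depth zero.

### A.2 Assumptions

Conditional independence of the samples and the uniform prior are in force throughout.

**Assumption 1 (Network).** *The graph is simple, undirected and connected, with $K\ge2$.*

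**Assumption 2 (Scores).** *The scores lie in $[-1,1]$, and (1) holds for every agent with $\delta_k>0$.*

**Assumption 3 (Limited information; lower bounds only).** *For some $\theta\in(0,1]$ and every $k$,*

$$\Big(\int\sqrt{p_k(h|{+1})\,p_k(h|{-1})}\,dh\Big)^2\ge1-\theta^2\delta_k^2 .$$

The densities are taken with respect to any dominating measure. Binary samples with margins $\theta\delta_k$ give equality.

Let $\mathsf{TV}(A)$ be the total variation distance between the two class-conditional laws of $(h_k^*)_{k\in A}$. The Hellinger affinity $\mathsf a$ is multiplicative over independent samples. It satisfies $\mathsf{TV}\le\sqrt{1-\mathsf a^2}$, and hence $1-\mathsf{TV}\ge\mathsf a^2/2$. Since $1-x\ge e^{-2x}$ on $[0,1/4]$, Assumption 3 gives

$$\mathsf{TV}(A)\le\theta\sqrt{I(A)},\qquad1-\mathsf{TV}(A)\ge\tfrac12e^{-2I(A)}.\tag{12}$$

### A.3 Proofs

#### A.3.1 Proof of Lemma 1

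Condition on the label and put $\xi_k=\delta_k\gamma^*(c_k-\mathbb E[c_k\mid\gamma^*])$. For each level $r$ and each block $Y\in\mathcal P_{r,j}$ that meets $T_r$, define

$$x_Y=\frac{\sum_{k\in Y\cap T_r}\xi_k}{I(Y\cap T_r)}.$$

By Hoeffding's inequality, $|x_Y|\le z/\sqrt{I(Y\cap T_r)}$ except with probability $2e^{-z^2/2}$. There are at most $5n(n+1)K\le10n^2K$ triples $(r,j,Y)$. Thus all these bounds hold with probability at least $1-\eta$. On that event, (P1) gives

$$|x_Y|\le\tfrac12\ \text{ at depth }0,\qquad|x_Y|\le z2^j/\tau\ \text{ at every depth }j.\tag{13}$$

Fix $r$ and $S$. For $k\in T_r$, let $Y_j(k)$ be its block at depth $j$. Since $Y_n(k)=\{k\}$,

$$\xi_k=\delta_k^2x_{Y_0(k)}+\sum_{j=0}^{n-1}d_{j,k},\qquad d_{j,k}\triangleq\delta_k^2\big(x_{Y_{j+1}(k)}-x_{Y_j(k)}\big).$$

For $Y\in\mathcal P_{r,j}$, the numbers $d_{j,k}$ sum to zero over $Y\cap T_r$, and $|d_{j,k}|\le3z2^j\delta_k^2/\tau$. Their sum over $S$ can therefore be bounded on either side of the cut. Using $T_r\subseteq T_{r-1}$ and (9),

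$$\Big|\sum_{k\in S\cap Y\cap T_r}d_{j,k}\Big|\le\frac{3z2^j}{\tau}\min\{\mu_r(S\cap Y),\mu_r(Y\setminus S)\}\le\frac{3z}{\tau2^r}\,e(S\cap Y,Y\setminus S).$$

At each depth, the link counts on the right sum to at most $|\partial S|$. Together with (1) and (13), this yields

$$\sum_{k\in S\cap T_r}\gamma^*\delta_kc_k\ge\tfrac12I(S\cap T_r)-300zn^22^{-r}|\partial S|.$$

Multiply by $2^r/D$ and sum over the at most $5n$ levels. By (11), the result is (5). ∎

#### A.3.2 Proof of Theorem 1

The analysis of the recursion is deterministic.

**Lemma A (Containment).** *Fix any weights, scores and label, a set $F$ of at most $b$ links, and $t\ge1$. There is a set $S$ with*

$$\sum_{k\in S}\gamma^*w_kc_k+|\partial S|\le2b+\Delta K^2/t\tag{14}$$

*such that $\mathcal M_t\subseteq S$, whatever messages are delivered on $F$.*

*Proof.* Rule (2) is odd, so we may take $\gamma^*=+1$. Let $\nu=\Delta K/t$. Let $f_k$ be the number of links of $F$ at agent $k$, and let $e'$ count only links outside $F$. Choose $S$ of largest cardinality among the minimizers of

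$$\Phi(S)=\sum_{k\in S}(w_kc_k-f_k-\nu)+e'(S,\mathcal K\setminus S).$$

Each link of $F$ contributes at most two to $\sum_{k\in S}f_k+|F\cap\partial S|$. Hence $\Phi(S)\le\Phi(\emptyset)=0$ implies (14).

Put $H=\mathcal K\setminus S$ and $g_k=w_kc_k-f_k-e'(\{k\},S)-\nu$ for $k\in H$. By the choice of $S$, every nonempty $Q\subseteq H$ satisfies

$$\sum_{k\in Q}g_k+e'(Q,H\setminus Q)=\Phi(S\cup Q)-\Phi(S)>0.\tag{15}$$

We next construct a lower barrier for the recursion on $H$. Write $k\sim\ell$ for an uncorrupted link inside $H$, and let $\psi(x)=\int_0^x\operatorname{clip}(y)\,dy$. Let $u$ minimize

$$J(u)=\sum_{\{k,\ell\}:\,k\sim\ell}\psi(u_k-u_\ell)-\sum_{k\in H}g_ku_k$$

over $[-K,0]^H$. Define

$$G_k=-\frac{\partial J}{\partial u_k}=g_k+\sum_{\ell\sim k}\operatorname{clip}(u_\ell-u_k).$$

Optimality gives $G_k\le0$ if $u_k<0$, and $G_k\ge0$ if $u_k>-K$.

Suppose that some $u_k=-K$. The set $\{u_\ell:\ell\in H\}\cup\{0\}$ has at most $K+1$ points and contains both ends of $[-K,0]$. So two consecutive points differ by at least one. Let $Q$ be the set of agents below this gap. It is nonempty, and $G_k\le0$ on $Q$. In $\sum_{k\in Q}G_k$, the links inside $Q$ cancel and each link to $H\setminus Q$ contributes $+1$. This contradicts (15). Therefore $u_k>-K$ and $G_k\ge0$ for all $k\in H$.

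Each corrupted link and each link to $S$ contributes at least $-1$ to the sum in (2). Thus, for $k\in H$,

$$\lambda_{k,i+1}\ge\lambda_{k,i}+\frac1\Delta\Big[g_k+\nu+\sum_{\ell\sim k}\operatorname{clip}(\lambda_{\ell,i}-\lambda_{k,i})\Big].$$

The right side is nondecreasing in every $\lambda_{\ell,i}$. This includes $\lambda_{k,i}$, because the sum has at most $\Delta$ terms and each is $1$-Lipschitz. Since $\lambda_{k,0}=0\ge u_k$ and $G_k\ge0$, induction gives

$$\lambda_{k,i}\ge u_k+\nu i/\Delta\qquad(k\in H,\ i\ge0).$$

For $i\ge t$, the right side exceeds $-K+K=0$. ∎

On the event of Lemma 1, take $F$ to be the set of all links that are ever corrupted. Inequalities (5) and (14) give

$$\tfrac12\big(m(S)+|\partial S|\big)\le2b+\Delta K^2/t$$

for a set $S\supseteq\mathcal M_t$. This proves (6). ∎

#### A.3.3 Proof of Theorem 2

The partitions were built without reference to the target set. The first lemma shows that they cut few links inside *every* region.

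**Lemma B (Localization).** *For $U\subseteq\mathcal K$ and $j<n$, let $X_{r,j}$ be the number of links inside $U$ that join different blocks of $\mathcal P_{r,j}$. Then*

$$X_{r,j}\le2n\big(2^{r+j}\mu_r(U)+|\partial U|\big).\tag{16}$$

*Proof.* Consider a split of $Y$ into $A$ and $Y\setminus A$ at level $r$ and depth at most $j$. The set $A\setminus U$ was also a candidate in (10). Comparing the two values gives

$$e(A\cap U,Y\setminus A)\le2^{r+j}\mu_r(A\cap U)+e(A\cap U,A\setminus U).$$

The right side is at most

$$\sum_{k\in A\cap U}\Big(2^{r+j}\mu_r(\{k\})+e(\{k\},\mathcal K\setminus U)\Big).$$

Every link counted by $X_{r,j}$ appears on the left side for some split. Whenever an agent lies in the part $A$, the measure $\mu_r$ of its block at least halves and remains at least $1/K$. The initial measure is at most $K$, so this happens at most $2n$ times for each agent. Summing over the splits proves (16). ∎

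The second lemma describes the attack. Some links are silenced, and some groups of agents are impersonated at random.

**Lemma C (Erasure).** *Let $F_0$ be a set of links. Let $Z_i\subseteq W_i$ be finitely many sets of agents, with the $Z_i$ pairwise disjoint, and let $\varepsilon_i\ge\mathsf{TV}(Z_i)$. Let $R_k$ be the connected component of $k$ after deleting $F_0$, with the agents of $\bigcup_iZ_i$ then removed. For every protocol there is an attack on at most*

$$B=|F_0|+20\sum_i\varepsilon_i|\partial W_i\setminus F_0|\tag{17}$$

*links, chosen independently of the label and the samples, with the following property. Every agent $k$ with $\sum_{i:\,k\in W_i}\varepsilon_i\le1/20$ errs with probability at least $\frac25(1-\mathsf{TV}(R_k))$.*

*Proof.* Let $q_i^\gamma$ be the joint density of the samples in $Z_i$ under label $\gamma$, and let $v_i=\mathsf{TV}(Z_i)$. The adversary selects each index $i$ independently with probability $v_i/(1+v_i)$. For a selected index, it draws forged samples for $Z_i$ from the density $(q_i^{-\gamma^*}-q_i^{\gamma^*})_+/v_i$. Let $\tilde h$ consist of the forged samples on the selected groups and the true samples elsewhere.

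Given the label $\gamma$, the density of $\tilde h$ on $Z_i$ is

$$\frac{q_i^{\gamma}+(q_i^{-\gamma}-q_i^{\gamma})_+}{1+v_i}=\frac{\max\{q_i^{+1},q_i^{-1}\}}{1+v_i}.$$

The groups are conditionally independent. Hence the restriction $V$ of $\tilde h$ to $\bigcup_iZ_i$ has the same law under both labels.

Let $W$ be the union of the selected $W_i$, and let $F=F_0\cup\partial W$. If $|F|>B$, the adversary does nothing. Otherwise it corrupts $F$ as follows. On $F_0$ it delivers a fixed blank message. It also runs virtual copies of the agents in $W$, with inputs $\tilde h$, fresh private randomness, and blanks on $F_0$. Through the links of $\partial W\setminus F_0$, it connects these copies to the real agents outside $W$. The real agents in $W$ receive blanks on those links.

Define the *reference run* as the execution of the protocol on the inputs $\tilde h$, with blanks on $F_0$ and no other interference. It uses the fresh randomness in $W$ and the real randomness elsewhere. This combined randomness has the prescribed law and is independent of the label, the samples and the selections. When $|F|\le B$, induction on the rounds shows that every real agent outside $W$ has the same view as in the reference run.

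Let $\mathcal E=\{|F|\le B,\ k\notin W\}$, which depends only on the selections. Markov's inequality and the hypothesis on $k$ give $\mathbb P(\mathcal E\mid\gamma^*)\ge9/10$. Put $\pi_\gamma(V)=\mathbb P(\mathcal E\mid\gamma^*=\gamma,V)$. Since $V$ has the same law under both labels,

$$\mathbb E\min\{\pi_{+1}(V),\pi_{-1}(V)\}\ge\mathbb E\big[\pi_{+1}(V)+\pi_{-1}(V)-1\big]\ge\tfrac45 .$$

The decision of $k$ in the reference run depends only on $V$, the true samples in $R_k$, and the private randomness. Given the label, the last two are independent of $V$ and the selections. For each value of $V$, this decision is thus a randomized test based on the samples in $R_k$, and its two error probabilities sum to at least $1-\mathsf{TV}(R_k)$. Counting only errors on $\mathcal E$ and averaging over the label gives the bound $\frac12\cdot\frac45(1-\mathsf{TV}(R_k))$. ∎

We now prove the theorem. Let $U\supseteq S$ attain the minimum in (4).

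*Choice of the attack.* Let $F_0$ consist of $\partial U$ and all links inside $U$ that join different blocks of some $\mathcal P_{r,0}$. Whenever pruning deactivates a set $Z$ in a block $Y\in\mathcal P_{r,j}$ with $j\ge1$, form a group

$$Z_i=Z\cap U,\qquad W_i=Y\cap U,\qquad\varepsilon_i=\tau2^{-j}.$$

No agent is deactivated twice, so the $Z_i$ are disjoint. Since $I(Z)<\Lambda_j$, inequality (12) gives $\mathsf{TV}(Z_i)\le\varepsilon_i$. Each agent lies in one block for each level and depth, so

$$\sum_{i:\,k\in W_i}\varepsilon_i\le5n\tau=\tfrac1{20}.$$

*Cost.* A link of $\partial W_i\setminus F_0$ lies inside $U$ and joins two blocks of the corresponding partition. For each level and depth, it is counted at most twice in (17). By (P2), (16) and (11),

$$\begin{aligned}
B&\le|\partial U|+\sum_{r>-2n}\Big(X_{r,0}+40\tau\sum_{j=1}^{n-1}2^{-j}X_{r,j}\Big)\\
&\le|\partial U|+2n(1+40n\tau)\sum_{r>-2n}\big(2^rI(U\cap T_{r-1})+|\partial U|\big)\\
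&\le|\partial U|+3n\big(2D\,m(U)+4n|\partial U|\big)\\
&\le6nD\big(m(U)+|\partial U|\big)=L\cdot\operatorname{price}(S).
\end{aligned}$$

*Remaining information.* Fix $k\in S$. Its component after deleting $F_0$ lies in $U$, and lies in a single block of every $\mathcal P_{r,0}$. By (P3), each agent of $R_k$ either was never active or was deactivated at depth zero. Agents of the first kind contribute at most one to $I(R_k)$.

If there are agents of the second kind, consider the first level at which one of them is deactivated. That step removes all active agents of a block that contains the whole component. It therefore removes all agents of the second kind, and they contribute less than $\Lambda$. Hence $I(R_k)\le\Lambda+1$.

By Lemma C and (12), agent $k$ errs with probability at least

$$\tfrac15e^{-2(\Lambda+1)}=\frac1{5e^2}\Big(\frac{\eta}{20n^2K}\Big)^{16}\ge\eta_0.$$

If $\theta\le\theta_0$, then $\mathsf{TV}(R_k)\le1/6$, and the error probability is at least $\frac25\cdot\frac56=\frac13$. ∎

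**Computing the weights.** Testing (9) exactly is a sparsest-cut problem. Leighton and Rao [19] give a polynomial-time algorithm that, for node weights $\mu$, approximates the minimum of $e(A,Y\setminus A)/\min\{\mu(A),\mu(Y\setminus A)\}$ within a factor $\alpha=O(\log K)$. At the levels $r>-2n$, split whenever the returned ratio is below $\alpha2^{r+j}$, and use $\alpha2^{r+j}$ in (10), which is a minimum-cut problem. The final blocks still satisfy (9), and (16) loses a factor $\alpha$. This gives weights in polynomial time for which all the results of Section 3 hold with $\alpha L$ in place of $L$.

#### A.3.4 Proof of Corollary 1

On the event of Theorem 1, $\operatorname{price}(\mathcal M_t)\le4b+1\le5b$.

In the first case, Theorem 2 with $\theta=1$ forces $\operatorname{price}(\{k\})>5b$. Monotonicity of the price then gives $k\notin\mathcal M_t$.

In the second case, Theorem 2 with $\theta=\theta_0$ shows that every set $S$ of price at most $5b$ has $|S|/3\le M$. This applies in particular to $\mathcal M_t$. ∎

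#### A.3.5 Proof of Theorem 3

Implied constants depend only on $d$.

*Upper bound.* A box $Y$ of side $s$ satisfies

$$\min\{|A|,|Y\setminus A|\}\le s\cdot e(A,Y\setminus A)\qquad(A\subseteq Y).\tag{18}$$

To see this, join each ordered pair of agents by the path that adjusts their coordinates in order. Each link lies on at most $s^{d+1}$ paths, and at least $2|A||Y\setminus A|\ge s^d\min\{|A|,|Y\setminus A|\}$ paths cross the cut.

Let $y=\sqrt{10\ln(1/\delta)}$, and let $P$ be the least integer with $2^{Pd}\ge4y^2/\delta^2$. Partition the grid into *cells* of side $2^P$. For a dyadic box $Y$ within a cell, let $x_Y$ be the average of $\gamma^*(c_k-\mathbb E[c_k\mid\gamma^*])$ over $Y$. Call a cell *good* if $|x_Y|\le y/\sqrt{|Y|}$ for all its dyadic boxes, and *bad* otherwise. A cell has at most $2\cdot2^{Pd}$ such boxes. By Hoeffding's inequality, it is bad with probability at most $4\cdot2^{Pd}\delta^5=O(\delta^2)$.

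In a good cell $Y_0$ we have $|x_{Y_0}|\le\delta/2$. The averages over a box of side $2^p$ and over its parent differ by at most $2y2^{-pd/2}$. The telescoping argument of Appendix A.3.1, with (18) in place of (9), gives

$$\sum_{k\in S\cap Y_0}\gamma^*c_k\ge\frac\delta2|S\cap Y_0|-4y\sigma\,e(S\cap Y_0,Y_0\setminus S),\qquad\sigma\triangleq\sum_{p=0}^{P-1}2^{p(1-d/2)}.$$

In a bad cell, the left side is at least $\frac\delta2|S\cap Y_0|-2|Y_0|$. Take the common weight $w=1/(4y\sigma)$, and let $K_{\rm bad}$ be the number of agents in bad cells. Summing over the cells, every $S$ satisfies

$$\sum_{k\in S}\gamma^*wc_k+|\partial S|\ge\tfrac12w\delta|S|-2wK_{\rm bad}.$$

For $\rho K\ge1$ and $t\ge2\Delta K^2$, Lemma A then gives

$$|\mathcal M_t|\le\frac{20y\sigma\rho K}{\delta}+\frac{4K_{\rm bad}}{\delta}$$

for every attack on $\rho K$ links. We have $\sigma=O(y/\delta)$ for $d=1$, $\sigma=O(\ln(1/\delta))$ for $d=2$, and $\sigma=O(1)$ for $d\ge3$. Taking expectations proves (8).

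*Lower bound for $d\ge2$.* Let $\varphi=\min\{1,\rho/(80d\delta)\}$, and let $U$ be a subcube of side $\lfloor\varphi^{1/d}N\rfloor$. Apply Lemma C with $F_0=\partial U$ and, for each $k\in U$, the group $Z_k=W_k=\{k\}$ with $\varepsilon_k=\delta\le1/20$. For large $N$,

$$B\le o(K)+40d\delta\varphi K\le\rho K.$$

Every $k\in U$ has $R_k=\emptyset$ and therefore errs with probability at least $2/5$.

*Lower bound for $d=1$.* Let $\varphi=\min\{1,\rho/(144\delta^2)\}$, and let $U$ consist of the first $\lfloor\varphi K\rfloor$ agents. Let $F_0$ separate $U$ from the rest of the line and cut it into segments of $\lfloor1/(36\delta^2)\rfloor$ agents, the last of which may be shorter. For large $N$,

$$|F_0|\le72\delta^2\varphi K+1\le\rho K.$$

By (12), each segment has $\mathsf{TV}\le1/6$. Lemma C, applied with no groups, shows that every $k\in U$ errs with probability at least $1/3$.

In both cases $|U|\ge\varphi K/2$ for large $N$, which proves the lower bound. ∎
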